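# Short proofs of the mean-field equilibrium theorems for two-player zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna gave two guarantees for mean-field descent-ascent in continuous zero-sum games. The Langevin dynamics has only one possible limit, which is an approximate Nash equilibrium at low temperature. The Wasserstein-Fisher-Rao dynamics has time averages that are approximate equilibria when transport is slow. We give short proofs of both theorems, with the original thresholds and weaker regularity assumptions. Both error bounds come from an exponential moment of each player's excess loss. For the Wasserstein-Fisher-Rao dynamics, one explicit test function controls this moment. For the Langevin dynamics, the contraction principle and the positivity of the heat kernel replace topological fixed point theory and the regularity theory of Fokker-Planck equations.

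## 1 Introduction

A zero-sum game with a nonconvex-nonconcave loss may have no pure equilibrium, so one looks for equilibria among probability measures on the strategy spaces. Domingo-Enrich et al. (2020), abbreviated DJMRB below, studied two evolutions of such measures. Both move mass along the gradient of the expected loss. The first adds diffusion, and the second reweights strategies according to their performance.

Their convergence analysis consists of one theorem for each evolution, and the two proofs are unrelated. Theorem 1 uses the Kakutani-Glicksberg-Fan theorem, regularity of measure-valued solutions of elliptic equations, and Schauder estimates. Theorem 2 uses an auxiliary transport equation and the evolution of a relative entropy between two moving measures. Since either can be regarded as the main theorem, we prove both. We do not revisit the law of large numbers for the particle systems (their Theorem 3).

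Our proofs start from one observation. Let $u$ be the loss of a pure strategy minus the player's current expected loss. Since $u$ is Lipschitz, a profitable deviation makes $e^{-\lambda u}$ large on a whole ball. An upper bound on $\int e^{-\lambda u}$ therefore excludes profitable deviations.

**Contributions.**

- We prove the Wasserstein-Fisher-Rao theorem by differentiating a single integral. The argument applies directly to any weak solution, including atomic ones, and involves no entropy or auxiliary flow.
- We prove the Langevin theorem from three textbook facts: Pinsker's inequality, Banach's fixed point theorem, and positivity of the heat kernel of the Laplacian. The proof covers $C^2$ losses, as in the main-text statement of DJMRB, whereas their appendix assumes Hölder continuous second derivatives.

## 2 Related work

**Entropy-regularized equilibria.** DJMRB obtain the regularized equilibrium from a topological fixed point theorem, and prove uniqueness separately by the monotonicity argument of Rosen (1965). Conforti et al. (2020) also derive uniqueness from monotonicity. Ma and Ying (2022) characterize the equilibrium through a strictly convex free energy. Lu and Monmarché (2025) construct it on tori as the limit of an auxiliary flow, using log-Sobolev and Talagrand inequalities. We keep Rosen's computation but make it quantitative, so that it also yields existence by the method of continuity. This use of monotonicity is familiar from forward-backward equations (Hu and Peng, 1995). To treat both players together we use the symmetrization of a game found in Brown and von Neumann (1950).

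**Long-time behavior of Langevin descent-ascent.** Theorem 1 is conditional on convergence. Convergence is known under a separation of timescales (Ma and Ying, 2022; Lu, 2023) and near equilibrium (Seo et al., 2026; Wang and Chizat, 2026). It can fail on $\mathbb R\times\mathbb R$ (Mourrat and Pillaud-Vivien, 2026). Our identification of the limit combines two classical devices: the ground state transform (see Bakry et al., 2014), and the Perron-Frobenius argument of subtracting as much as possible of a known positive solution.

**Exponential weights and transport.** The only earlier proof of Theorem 2 that we know is the original one, which adapts the perturbed mirror descent analysis of Chizat (2019). Wang and Chizat (2022) prove a different, local result for an implicit discretization. Without transport, our proof reduces to the usual potential argument for exponential weights (Freund and Schapire, 1999). That algorithm was studied in continuous time by Sorin (2009) and on continuous strategy sets by Krichene et al. (2015). What we add is a backward-in-time form of the potential, for which transport contributes a single error term that is bounded pointwise.

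## 3 Setting and mean-field dynamics

**Notation.** We write $\mathcal P(\mathcal X)$ for the Borel probability measures on $\mathcal X$ and $B(x,r)$ for a closed geodesic ball. The Riemannian volumes $dx,dy$ are normalized to total mass one, as they implicitly are in the original proof of Theorem 1. The index $p\in\{x,y\}$ denotes a player.

### 3.1 Games and excess losses

**Assumption 1.** $\mathcal X$ and $\mathcal Y$ are smooth compact Riemannian manifolds without boundary, of dimensions $d_x$ and $d_y$, and $\ell\in C^1(\mathcal X\times\mathcal Y)$.

Set $G=\mathrm{Lip}(\ell)$ and $K_\ell=\max\ell-\min\ell$. Player $x$ minimizes, and player $y$ maximizes, the expected loss $\mathcal L(\mu_x,\mu_y)=\iint\ell\,d\mu_x\,d\mu_y$. The *excess losses* at $(\mu_x,\mu_y)\in\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)$ are

$$
u_x=\int\ell(\cdot,y)\,d\mu_y(y)-\mathcal L(\mu_x,\mu_y),\qquad
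u_y=\mathcal L(\mu_x,\mu_y)-\int\ell(x,\cdot)\,d\mu_x(x).
$$

Each $u_p$ is $G$-Lipschitz and satisfies $\int u_p\,d\mu_p=0$. The most that player $p$ can gain by deviating is $-\min u_p\ge0$.

As in DJMRB (Appendix G.1), the pair is an *$\varepsilon$-Nash equilibrium* if each of the two gains is at most $\varepsilon$. Their sum is the *Nikaido-Isoda error*

$$
\mathrm{NI}(\mu_x,\mu_y)=\max_y\int\ell(x,y)\,d\mu_x(x)-\min_x\int\ell(x,y)\,d\mu_y(y).\tag{1}
$$

### 3.2 The two flows on measures

In terms of excess losses, both players obey the same equation. For $\beta>0$, the entropy-regularized Wasserstein (Langevin) dynamics is

$$
\partial_t\mu_p=\nabla\cdot(\mu_p\nabla u_p)+\beta^{-1}\Delta\mu_p.\tag{2}
$$

For $\alpha,\gamma>0$, the Wasserstein-Fisher-Rao dynamics is

$$
\partial_t\mu_p=\gamma\,\nabla\cdot(\mu_p\nabla u_p)-\alpha\,u_p\,\mu_p.\tag{3}
$$

Here $u_p$ is evaluated at the current pair. A *solution* is a weakly continuous curve in $\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)$ that satisfies the equations against smooth test functions. By density, test functions of class $C^2$ are then allowed in (2), and of class $C^1$ in (3). We denote the initial measures by $\mu_{p,0}$.

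## 4 Convergence analysis

### 4.1 Limits of the entropy-regularized dynamics

**Theorem 1** (DJMRB, Theorem 1). *Let Assumption 1 hold and let $\beta>0$.*

*(i) Exactly one pair $(\hat\mu_x,\hat\mu_y)$ of probability measures solves*

$$
\frac{d\mu_x}{dx}=\frac1{Z_x}e^{-\beta\int\ell(x,y)\,d\mu_y(y)},\qquad
\frac{d\mu_y}{dy}=\frac1{Z_y}e^{\beta\int\ell(x,y)\,d\mu_x(x)},\tag{4}
$$

*where $Z_x,Z_y$ are normalizing constants.*

*(ii) If $\mathcal X,\mathcal Y$ are connected and $\ell\in C^2$, then every solution of (2) that converges weakly as $t\to\infty$ has limit $(\hat\mu_x,\hat\mu_y)$.*

*(iii) Let $\varepsilon>0$ and $\delta=\varepsilon/(2G)$, and suppose that all balls of radius $\delta$ in $\mathcal X$ and $\mathcal Y$ have volume at least $V_\delta>0$. Then $(\hat\mu_x,\hat\mu_y)$ is an $\varepsilon$-Nash equilibrium provided that*

$$
\beta\ge\frac4\varepsilon\log\left(2\,\frac{1-V_\delta}{V_\delta}\Big(\frac{2K_\ell}{\varepsilon}-1\Big)\right).\tag{5}
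$$

*With $\delta=\varepsilon/(4G)$ instead, the same condition gives $\mathrm{NI}(\hat\mu_x,\hat\mu_y)\le\varepsilon$.*

Appendix B contains the proof. No hypothesis on the initial measures is needed. Connectedness is implicit in the original statement: without it, every locally constant density would be stationary for a constant loss.

The last sentence of (iii) covers the other common convention for approximate equilibria, which bounds the sum of the gains. Under that convention the radius $\varepsilon/(2G)$ does not suffice in general, as Appendix D shows.

### 4.2 Time averages of the Wasserstein-Fisher-Rao dynamics

Let $\bar\mu_p(T)=\frac1T\int_0^T\mu_p(t)\,dt$ and $m_p(r)=\inf_z\mu_{p,0}(B(z,r))$. By compactness there are constants $\kappa_p$ such that all balls of radius $r\le1$ in the space of player $p$ have volume at least $e^{-\kappa_p}r^{d_p}$.

**Theorem 2** (DJMRB, Theorem 2). *Under Assumption 1, every solution of (3) satisfies, for all $T,r>0$,*

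$$
\mathrm{NI}\big(\bar\mu_x(T),\bar\mu_y(T)\big)\le\gamma G^2T+2Gr+\frac1{\alpha T}\log\frac1{m_x(r)\,m_y(r)}.\tag{6}
$$

*In particular, suppose that each $\mu_{p,0}$ has a density bounded below by $e^{-K'_p}$. Let $\varepsilon>0$, $\delta\in(0,1/2)$ and*

$$
C=G^2+2G+\kappa_x+\kappa_y+K_x'+K_y'+\frac{d_x+d_y}{\delta}.
$$

*If $\gamma/\alpha<1$ and $\gamma/\alpha\le(\varepsilon/C)^{2/(1-\delta)}$, then $\mathrm{NI}(\bar\mu_x(t_0),\bar\mu_y(t_0))\le\varepsilon$ at $t_0=(\alpha\gamma)^{-1/2}$.*

Appendix C contains the proof, which is independent of Theorem 1. The geometry enters $C$ through the same volume constants as in the original proof. The loss enters only through $G$, while the original constant also involves $K_\ell$. Inequality (6) applies to particles as well: if $\mu_{p,0}$ is uniform on an $r$-net of $n$ points, then $m_p(r)\ge1/n$.

The table compares the ingredients of the proofs.

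| Step | DJMRB | This paper |
|---|---|---|
| Theorem 1(i) | Semicontinuity of entropy, Euler-Lagrange conditions, Kakutani-Glicksberg-Fan, separate uniqueness proof | One stability inequality and the contraction principle |
| Theorem 1(ii) | Regularity theorem of Bogachev et al. (2001), Schauder estimates | Positivity of the heat kernel |
| Theorem 1(iii) | Splitting a ratio of integrals over three level sets | $e^s\ge1+s$ and Lemma 1 |
| Theorem 2 | Auxiliary flow, equation for a relative density, dual bounded-Lipschitz estimates, entropy of a mollified comparator | One test function and Lemma 1 |

## 5 Conclusions and future work

Both dynamics produce approximate equilibria because they keep an exponential moment of the excess loss small. Like the original bound, (6) treats transport as an error. Our proof does so at one place, the inequality in (9), which discards the sign of the correlation between present and future gradients. Retaining that sign may be a way to study the benefits of transport that DJMRB observed numerically.

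## A Exponential moments and the gain from deviating

Both proofs use this standard Laplace-type bound.

**Lemma 1.** *Let $u$ be a $G$-Lipschitz function on a compact metric space, and let $\mu$ be a probability measure giving mass at least $m>0$ to every ball of radius $r$. Then, for all $\lambda>0$,*

$$
-\min u\le Gr+\frac1\lambda\log\frac1m+\frac1\lambda\log\int e^{-\lambda u}\,d\mu .
$$

*Proof.* Restricting the integral to the ball of radius $r$ around a minimizer gives $\int e^{-\lambda u}d\mu\ge m\,e^{-\lambda(\min u+Gr)}$. ∎

## B Proof of Theorem 1

For a continuous function $f$ on a compact manifold, let $\pi_f=e^{-f}/\int e^{-f}$ be its Gibbs density. Besides Banach's fixed point theorem, we use two standard facts, neither of which involves the game.

- **Pinsker's inequality.** Probability densities satisfy $\int\rho\log(\rho/\rho')\ge\frac12\|\rho-\rho'\|_1^2$.
- **Heat kernel** (see Grigor'yan, 2009). Let $M$ be a compact connected Riemannian manifold without boundary. For smooth $\psi$, the equation $\partial_t\psi_t=\Delta\psi_t$ with $\psi_0=\psi$ has a smooth solution on $[0,\infty)\times M$. For $t>0$ it is given by $\psi_t=\int k_t(\cdot,z)\psi(z)\,dz$, where $k_t$ is continuous and strictly positive on $M\times M$.

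### B.1 Existence and uniqueness of the fixed point

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and define $A:L^1(\mathcal Z)\to C(\mathcal Z)$ by

$$
(A\rho)(x,y)=\int\big[\ell(x,y')-\ell(x',y)\big]\,\rho(x',y')\,dx'dy'.
$$

The kernel is antisymmetric and bounded by $K_\ell$. Hence $\int\rho\,A\rho=0$ and $\|A\rho\|_\infty\le K_\ell\|\rho\|_1$ for every $\rho\in L^1(\mathcal Z)$.

If $\rho$ is a probability density with marginals $\mu_x,\mu_y$, then $(A\rho)(x,y)=\int\ell(x,\cdot)\,d\mu_y-\int\ell(\cdot,y)\,d\mu_x$. So $\pi_{\beta A\rho}$ is the product of the two right-hand sides of (4). Solutions of (4) therefore correspond one-to-one to solutions of $\rho=\pi_{\beta A\rho}$ and, through $f=\beta A\rho$, to solutions of $f=\beta A\pi_f$. Part (i) now follows from the next lemma, applied to the equation $F_\beta(f)=0$.

**Lemma 2.** *For every $b\ge0$, the map $F_b(f)=f-bA\pi_f$ is a bijection of $C(\mathcal Z)$.*

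*Proof.* Adding Pinsker's inequality in both directions, and then using antisymmetry, we get

$$
\|\pi_f-\pi_g\|_1^2\le\int(\pi_f-\pi_g)(g-f)=\int(\pi_f-\pi_g)\big(F_b(g)-F_b(f)\big).
$$

Thus, for every $b$,

$$
\|\pi_f-\pi_g\|_1\le\|F_b(f)-F_b(g)\|_\infty.\tag{7}
$$

If $F_b(f)=F_b(g)$, then $\pi_f=\pi_g$, and so $f=g$ by the definition of $F_b$. Hence $F_b$ is injective.

Suppose that $F_b$ is bijective, and let $\eta>0$ satisfy $\eta K_\ell<1$. In the unknown $g=F_b(f)$, the equation $F_{b+\eta}(f)=h$ reads

$$
g=h+\eta A\pi_{F_b^{-1}(g)}.
$$

By (7), the right-hand side is a contraction of $C(\mathcal Z)$ with constant $\eta K_\ell$. So a solution exists for every $h$, and $F_{b+\eta}$ is bijective. Starting from $F_0=\mathrm{id}$, finitely many such steps reach any $b$. ∎

### B.2 Identification of the limit

**Lemma 3.** *Let $M$ be a compact connected Riemannian manifold without boundary, and let $U\in C^2(M)$. If $\mu\in\mathcal P(M)$ satisfies*

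$$
\int(\Delta\varphi-\nabla U\cdot\nabla\varphi)\,d\mu=0\qquad\text{for all }\varphi\in C^2(M),\tag{8}
$$

*then $\mu=\pi_U\,dz$.*

*Proof.* The measure $\pi_U\,dz$ satisfies (8), by integration by parts. Let $a\in[0,1]$ be the largest number for which $\tau=\mu-a\,\pi_U\,dz$ is nonnegative. Then $\tau$ also satisfies (8).

Put $\sigma=e^{U/2}\tau$ and test with $\varphi=e^{U/2}\psi$, where $\psi\ge0$ is smooth. The terms in $\nabla\psi$ cancel, leaving

$$
\int\Delta\psi\,d\sigma=\int q\,\psi\,d\sigma\le c\int\psi\,d\sigma,
\qquad q=\tfrac14|\nabla U|^2-\tfrac12\Delta U,\quad c=\|q\|_\infty .
$$

Along the heat flow $\psi_t\ge0$ started at $\psi$, this says that $\frac{d}{dt}\int\psi_t\,d\sigma\le c\int\psi_t\,d\sigma$. Consequently

$$
\int\psi\,d\sigma\ \ge\ e^{-c}\int\psi_1\,d\sigma\ \ge\ e^{-c}\,(\min k_1)\,\sigma(M)\int\psi\,dz .
$$

If $\tau\ne0$, then $\sigma$ dominates a positive multiple of $dz$. Since $U$ is bounded, $\tau$ then dominates a positive multiple of $\pi_U\,dz$, which contradicts the maximality of $a$. So $\tau=0$, and comparing total masses gives $a=1$. ∎

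Now let a solution of (2) converge weakly. For $\varphi\in C^2(\mathcal X)$,

$$
\frac d{dt}\int\varphi\,d\mu_x(t)=\iint\big(\beta^{-1}\Delta\varphi-\nabla_x\ell\cdot\nabla\varphi\big)\,d\mu_x(t)\,d\mu_y(t).
$$

The integrand is continuous, so the right-hand side converges to its value at the limit pair. That value is zero, because $\int\varphi\,d\mu_x(t)$ is bounded. The same reasoning applies to player $y$.

Each limit measure thus satisfies (8) with $U=\beta u_p\in C^2$, where $u_p$ is evaluated at the limit pair. By Lemma 3 its density is $\pi_{\beta u_p}$, which is (4). Part (ii) follows from the uniqueness in (i). ∎

### B.3 The approximation error

We treat both choices of $\delta$ together, so that $2G\delta$ equals $\varepsilon$ or $\varepsilon/2$. If $K_\ell\le\varepsilon$, every pair has $\mathrm{NI}\le\varepsilon$ and there is nothing to prove. Assume $K_\ell>\varepsilon$. It suffices to show that each player's gain is at most $2G\delta$.

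If $V_\delta>1/2$, any two balls of radius $\delta$ meet, so both spaces have diameter at most $2\delta$. The gains are then at most $2G\delta$ for any pair. These first two cases include all those in which the logarithm in (5) is undefined.

If $V_\delta\le1/2$, then (5) implies $\beta\ge\frac4\varepsilon\log\frac1{V_\delta}$. Write $d\hat\mu_p=Z^{-1}e^{-\beta u_p}dz$, where $Z=\int e^{-\beta u_p}dz$. Then

$$
\frac1Z=\int e^{\beta u_p}\,d\hat\mu_p\ge\int(1+\beta u_p)\,d\hat\mu_p=1 .
$$

So $Z\le1$, and Lemma 1 applied to the volume measure gives

$$
-\min u_p\le G\delta+\frac1\beta\log\frac1{V_\delta}\le G\delta+\frac\varepsilon4\le2G\delta .
$$

This proves (iii). ∎

## C Proof of Theorem 2

Fix a player, with strategy space $M$. Write $\mu_t$ and $u_t$ for that player's measure and excess loss at time $t$, and set $\bar u=\frac1T\int_0^Tu_t\,dt$. For $\varphi\in C^1([0,T]\times M)$, the weak form of (3) is

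$$
\frac d{dt}\int\varphi_t\,d\mu_t=\int\big(\partial_t\varphi_t-\alpha u_t\varphi_t-\gamma\nabla\varphi_t\cdot\nabla u_t\big)\,d\mu_t .
$$

Time dependence of $\varphi$ is allowed for the usual reason. The identity holds for products $a(t)\psi(z)$ by the product rule, and sums of such products are dense in $C^1([0,T]\times M)$.

We choose

$$
\varphi_t=\exp\Big(-\alpha\int_t^Tu_s\,ds\Big).
$$

This function is $C^1$, since $u_t$ and $\nabla u_t$ are jointly continuous in time and space. It satisfies $\partial_t\varphi_t=\alpha u_t\varphi_t$ and $|\nabla\varphi_t|\le\alpha G(T-t)\varphi_t$. The positive function $I(t)=\int\varphi_t\,d\mu_t$ therefore obeys

$$
I'(t)=-\gamma\int\nabla\varphi_t\cdot\nabla u_t\,d\mu_t\ \ge\ -\alpha\gamma G^2(T-t)\,I(t).\tag{9}
$$

Since $I(T)=1$, integrating $(\log I)'$ over $[0,T]$ gives

$$
\log\int e^{-\alpha T\bar u}\,d\mu_0=\log I(0)\le\tfrac12\alpha\gamma G^2T^2 .
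$$

We may assume $m_x(r),m_y(r)>0$, as otherwise (6) is trivial. Lemma 1 with $\lambda=\alpha T$ yields, for each player $p$,

$$
-\min\bar u_p\le\tfrac12\gamma G^2T+Gr+\frac1{\alpha T}\log\frac1{m_p(r)}.\tag{10}
$$

Let $\bar{\mathcal L}$ be the time average of $\mathcal L(\mu_x(t),\mu_y(t))$. Then

$$
\bar u_x=\int\ell(\cdot,y)\,d\bar\mu_y(T)-\bar{\mathcal L},\qquad
\bar u_y=\bar{\mathcal L}-\int\ell(x,\cdot)\,d\bar\mu_x(T).
$$

When we add (10) for the two players, $\bar{\mathcal L}$ cancels, and by (1) we obtain (6).

For the last assertion, put $s=\sqrt{\gamma/\alpha}<1$ and take $T=t_0$ and $r=s$. Then $\gamma T=1/(\alpha T)=s$ and $m_p(s)\ge e^{-\kappa_p-K_p'}s^{d_p}$. Since $\kappa_p+K_p'\ge0$ and $\log(1/s)\le s^{-\delta}/\delta$, inequality (6) gives

$$
\mathrm{NI}\le s\Big(G^2+2G+\kappa_x+\kappa_y+K_x'+K_y'+(d_x+d_y)\log\frac1s\Big)\le C\,s^{1-\delta}\le\varepsilon .\qquad\blacksquare
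$$

## D Auxiliary material: the two notions of approximate equilibrium

This example is not used in the proofs. It shows that for $\delta=\varepsilon/(2G)$, the conclusion of Theorem 1(iii) cannot be strengthened to $\mathrm{NI}\le\varepsilon$.

**The spaces.** Let $s\in[-145,145]$ parametrize a circle of length $290$. For small $v>0$, choose a smooth positive probability density $w(s)$ with

- mass $v$ on each of $[98,99]$ and $[-99,-98]$,
- mass $1-2v-v^3$ on $S=\{|s|\ge144\}$,
- mass $v^3$ elsewhere.

Let $\mathcal X=\mathcal Y$ be the torus with metric $ds^2+(w(s)/\max w)^2d\theta^2$, where $\theta\in\mathbb R/\mathbb Z$. Its normalized volume is $w(s)\,ds\,d\theta$. Each circle of constant $s$ has length at most $1$, so every ball of radius $100$ contains one of the two bands of mass $v$. We may therefore take $V_{100}=v$.

**The loss.** Let $f(s)$ be smooth and $1$-Lipschitz, with $0\le f\le145$, $f(s)=|s|$ for $1\le|s|\le144$, and $f\ge144$ on $S$. Put $\ell(x,y)=f(x)-f(y)$. Then $G=\sqrt2$ for the Riemannian product metric, and $G=1$ if distances on the product are added. In either case set $\varepsilon=200G<283$, so that $\delta=100$.

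**The error.** Take equality in (5), so that $\beta\le\frac1{50}\log\frac1v+O(1)$ as $v\to0$. Both equilibrium measures have density $\pi_{\beta f}$. Their mass outside $S$ is at most

$$
\frac{2v\,e^{47\beta}+v^3e^{145\beta}}{1-2v-v^3}=O\big(v^{3/50}\big).
$$

Since $\min f\le1$, we obtain $\mathrm{NI}(\hat\mu_x,\hat\mu_y)=2\big(\int f\,d\hat\mu_x-\min f\big)\ge286-o(1)$, which exceeds $\varepsilon$ for small $v$.
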